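# Average Strategy Fictitious Play from a Public Forecast: Equilibrium Selection under Long Memory

Claude

*Autonomous unpublished manuscript*

*Abstract*— Under marginal cost pricing, average strategy fictitious play (ASFP) with inertia converges to a Nash equilibrium that need only be a local optimum of welfare. This paper shows that the initialization of the broadcast average can determine the order of the welfare loss. We consider linear congestion games without payoff ties, and let the weight on new information tend to zero with the game fixed. For $N$ drivers and $M$ equally congestible time slots, the usual initialization can lose welfare proportional to $N$, even after a random first day. If the average instead starts at a public forecast with error $\delta$, and personal records start at zero, the loss is $O(M^5(1+\delta))$ for every $N$ and all preferences. With two slots the loss is zero, and with three the linear dependence on $\delta$ is necessary. For general route choice with nonnegative affine costs, the same initialization with an exact forecast gives at most twice the optimal cost, whereas the price of anarchy under the same tolls is three.

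## I. INTRODUCTION

A congestion game usually has many Nash equilibria, and they can differ widely in welfare. A convergence theorem for a learning process therefore leaves open the quality of the outcome.

In *average strategy fictitious play* (ASFP), introduced by Xiao et al. [1] as a simplification of joint strategy fictitious play [2], a supervisor broadcasts a running average of the resource loads. Each player subtracts her own contribution and best responds with inertia. Xiao et al. prove convergence to a pure Nash equilibrium under linear congestion, and give a road price that makes social welfare a potential function. They note that the limit may be only a local optimum. They also assert, with support from a simulation, that the price always improves welfare from identical initial conditions.

The running average has to start somewhere. In [1] it starts at the first day's counts, so each driver's record of her own contribution starts at her first choice. The supervisor could instead start it at a forecast, to which no driver's trips have yet contributed. Either initial value is forgotten exponentially fast. We ask whether the choice nevertheless affects the welfare of the limit.

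Our contributions are as follows. They concern games without payoff ties, in the limit of long memory with the game fixed.

First, for $M$ equally congestible time slots and arbitrary preferences, we prove that the forecast start loses at most $60M^5(\delta+7)$, in units of the congestion slope. Here $\delta$ is the error of the forecast relative to a convex relaxation. The bound does not involve the number of drivers. For two slots, every forecast leads to an exact optimum. For three slots, the dependence on $\delta$ is sharp.

Secondly, we apply this result to road pricing. With the initialization of [1], the price can reduce welfare by an amount proportional to the number of drivers, so the assertion above fails in general. A bounded loss requires no knowledge of preferences: one can run ASFP once, clear the personal records, and use the final counts as the forecast. For general route choice with nonnegative affine costs, we obtain a factor of two with an explicit correction for forecast error.

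Section II gives notation and related work, and Section III defines the two initializations. Section IV proves the selection theorem. Section V treats road pricing, and Section VI concludes.

## II. NOTATIONS AND RELATED WORK

There are $N$ players and $M\ge2$ resources. Player $i$ chooses $x_i\in X_i\subseteq\{0,1\}^M$ and bears a fixed cost $k_i(x_i)$. The set of profiles is $X$, and the load vector is $n=\sum_i x_i$. Each user of resource $r$ suffers the congestion cost $a_rn_r$, where $a_r>0$. Write $\langle f,f'\rangle=\sum_r a_rf_rf'_r$, with norm $\|\cdot\|$. The social cost and the loss are

$$\mathrm{SC}(x)=\sum_i k_i(x_i)+\|n\|^2,\qquad \mathrm{Loss}(x)=\mathrm{SC}(x)-\mathrm{SC}^*,$$

where $\mathrm{SC}^*=\min_X \mathrm{SC}$.

Unless stated otherwise, each user of $r$ also pays the marginal cost price $a_r(n_r-1)$. The total cost of action $s$ to player $i$ is then $2g_i(s,x)$, where

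$$g_i(s,x)=c_i(s)+\langle n-x_i,s\rangle,\qquad c_i(s)=\tfrac12\big(k_i(s)+\|s\|^2\big).$$

The costs $g_i$ have the exact potential

$$P(x)=\tfrac12\mathrm{SC}(x)=\sum_i c_i(x_i)+\sum_{i<j}\langle x_i,x_j\rangle. \tag{1}$$

We extend these functions multilinearly to mixed actions. In a vector expression, a mixed action stands for its mean.

*Definition 2.1:* A *slot game* is a game in which every $X_i$ consists of the unit vectors $e_1,\dots,e_M$ and every $a_r=1$.

This is the linear model of [1], including its trip timing game, with utility measured in units of the congestion slope. We identify $e_r$ with $r$ when it denotes an action.

Let $p^*$ minimize the convex function

$$Q(p)=\sum_i c_i(p_i)+\tfrac12\Big\|\sum_i p_i\Big\|^2$$

over mixed profiles, and put $Q^*=Q(p^*)$. The *relaxed load* $z^*=\sum_i p_i^*$ is unique. By first-order optimality,

$$p_i^*\text{ is supported on minimizers of }c_i(s)+\langle z^*,s\rangle. \tag{2}$$

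For $f\in\mathbb R^M$, we write $|f|_1,|f|_2,|f|_\infty$ for the usual norms, $f(S)=\sum_{r\in S}f_r$, and $\operatorname{osc}f=\max_r f_r-\min_r f_r$.

The closest efficiency results concern worst equilibria. For affine costs, Paccagnan et al. [3] show that marginal cost tolls have price of anarchy $3$, and that the best tolls depending only on a resource's own cost function achieve about $2.012$. Tolls computed from the whole instance achieve $2$ [4], [5], and approximating the optimum within a smaller factor is NP-hard [5]. The use of a convex relaxation as a benchmark comes from that work. Our forecast is also information about the whole instance, but it enters only the initial broadcast. On a fixed network, marginal cost tolls become asymptotically optimal as the population grows [6]. Such a relative guarantee is compatible with a loss of order $N$.

Good outcomes can also be selected by persistent random mistakes [7] or by recommending an action to each player [8]. Predictions have been used to design coordination mechanisms [9], and the coordinating power of posted Walrasian prices is studied in [10]. For dynamics without such interventions, [11] proves generic convergence of best-response dynamics to pure equilibria, and [12] studies the average performance of replicator dynamics. Selection from a common prior goes back to the tracing procedure of Harsanyi and Selten [13]. We know of no earlier population-independent bound on the total loss of fictitious play with heterogeneous players.

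## III. ASFP SETUP

Fix $\lambda\in(0,1]$ and an arbitrary profile $x^0$ played at stage $0$. The broadcast $z$ and the personal records $w_i$ evolve as

$$z(t)=(1-\lambda)z(t-1)+\lambda n(t-1),\qquad w_i(t)=(1-\lambda)w_i(t-1)+\lambda x_i(t-1).$$

Player $i$ predicts the cost

$$u_i(s,t)=c_i(s)+\langle z(t)-w_i(t),s\rangle. \tag{3}$$

She is *dissatisfied* at stage $t\ge1$ if $x_i(t-1)$ does not minimize (3). A dissatisfied player moves to a minimizer with probability $\xi_i(t)$, independently of the others given the past. In all other cases she repeats her action. We compare two initializations:

- The *recorded start* of [1] has $z(0)=\sum_i x_i^0$ and $w_i(0)=x_i^0$.
- The *forecast start* has $z(0)=z^0$ and $w_i(0)=0$, for a given $z^0\in\mathbb R^M$.

Under both, a player subtracts exactly what her recorded trips have contributed to the broadcast. The following assumptions, also made in [1], hold throughout.

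*Assumption 1:* There are constants, independent of $\lambda$, with $0<\underline\xi\le\xi_i(t)\le\overline\xi<1$.

*Assumption 2:* $g_i(s,x)\ne g_i(s',x)$ for all $i$, all $x\in X$, and all distinct $s,s'\in X_i$.

The process settles almost surely at a Nash equilibrium $x^\infty$; see [1], [2] or Proposition 4.1 below.

*Definition 3.1:* A property of $x^\infty$ holds *under long memory* if its probability tends to one as $\lambda\to0$, with the game and the start fixed.

## IV. EQUILIBRIUM SELECTION ANALYSIS OF ASFP

The analysis has three steps. We reduce ASFP to continuous-time paths with finitely many switches, bound the motion of the broadcast along such paths, and convert that bound into a bound on welfare. We then examine sharpness.

### A. The Long-Memory Limit

*Definition 4.1:* A *path* is a right-continuous map $x:[0,\infty)\to X$ with finitely many jumps such that each $x_i(\tau)$ minimizes $u_i(\cdot,\tau)$. Here $u_i$ is given by (3), and

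$$\dot z=n-z,\qquad \dot w_i=x_i-w_i$$

with the prescribed initial values. The last value $\bar x$ of the path is its *endpoint*.

The first value of a path need not be $x^0$. Along a path, $\dot u_i=g_i(\cdot,x)-u_i$, so every endpoint is a Nash equilibrium.

*Proposition 4.1:* For either start, ASFP settles almost surely at a Nash equilibrium. Under long memory, this equilibrium is the endpoint of a path.

*Proof:* We refine the inertia argument of [1], [2]. Call a stage *active* if some player is dissatisfied. Let $\gamma>0$ and $L$ be the smallest and largest values of $|g_i(s,x)-g_i(s',x)|$ with $s\ne s'$. Put

$$R(t)=\max_i\big[u_i(x_i(t),t)-\min_s u_i(s,t)\big]\ge0 .$$

At inactive stages $R(t)=0$. With $x=x(t-1)$, every action $s$ satisfies

$$u_i(x_i,t)-u_i(s,t)\le R(t-1)+\lambda\,[g_i(x_i,x)-g_i(s,x)]. \tag{4}$$

From any active stage, consider the following script. At that stage all dissatisfied players move, which gives $R=0$. At each later active stage there are two cases.

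1. Some dissatisfied player has only best responses that lower her actual cost $g_i(\cdot,x)$. Then one such player moves alone. This strictly lowers $P$, and by (4) it raises $R$ by at most $\lambda L$.
2. Otherwise nobody moves. Each dissatisfied player has a best response for which the bracket in (4) is at most $-\gamma$. Thus $R$ falls by at least $\lambda\gamma$.

The first case occurs at most $|X|$ times, and hence the second at most $|X|L/\gamma$ times. The script therefore has at most $K=\lceil1+|X|(1+L/\gamma)\rceil$ active stages. At each of them it is followed with conditional probability at least $\pi=\min(\underline\xi,1-\overline\xi)^N$. The total number $J$ of active stages consequently satisfies

$$\Pr\{J>jK\}\le(1-\pi^K)^j \tag{5}$$

for all integers $j\ge0$, uniformly in $\lambda$.

The predictions are bounded uniformly in $t$ and $\lambda$. While the profile remains $x$, the difference $u_i-g_i(\cdot,x)$ shrinks by the factor $1-\lambda$ per stage. There is thus a constant $\tau_*$ such that, after $\lceil\tau_*/\lambda\rceil$ such stages, $u_i$ ranks actions as $g_i(\cdot,x)$ does for as long as $x$ persists. So, after stage $0$ or an active stage, either another active stage occurs within this time, or play has settled at a Nash equilibrium. With (5), this proves the first claim.

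Now fix $J_0$. Suppose that, along a sequence $\lambda\to0$, there are runs with $J\le J_0$ that end at the same profile $\bar x$. The rescaled times $\lambda t$ of their active stages are bounded. Along a subsequence, these times converge and the list of profiles is constant. The linear recursions converge locally uniformly to the differential equations of Definition 4.1. Away from the finitely many limiting times every player best responds, and this property extends to those times by right-continuity. Hence $\bar x$ is the endpoint of a path.

Since $X$ is finite, for small $\lambda$ every run with $J\le J_0$ ends at an endpoint. Let $J_0\to\infty$ and use (5). □

Part (a) of the next proposition is a form of the improvement principle of Monderer and Sela [14]. Part (b) is a version for time windows.

*Proposition 4.2:* Consider a path with endpoint $\bar x$.

(a) If player $i$ switches from $s$ to $s'$ at $\tau>0$, then $u_i(s,\tau)=u_i(s',\tau)$. Moreover, $g_i(s',x)\le g_i(s,x)$ for both $x=x(\tau-)$ and $x=x(\tau)$.

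(b) Use the time variable $\sigma=e^\tau$, and let $q_i$ be player $i$'s average action over an interval of $\sigma$. Then $P(\bar x)\le P(q)$. In particular, $P(\bar x)\le P(x(\tau))$ for every $\tau$.

*Proof:* (a) The continuous function $u_i(s,\cdot)-u_i(s',\cdot)$ is nonpositive just before $\tau$ and nonnegative just after. It therefore vanishes at $\tau$ and has nonnegative one-sided derivatives there. Now use $\dot u_i=g_i-u_i$.

(b) Regard all quantities as functions of $\sigma$, so that $d(\sigma u_i)/d\sigma=g_i(\cdot,x)$. Let $q(\sigma)$ be the average over $[\sigma,\sigma+h]$. Since $g_i$ is affine in the other players' total load,

$$h\,g_i(s,q(\sigma))=(\sigma+h)\,u_i(s,\sigma+h)-\sigma\,u_i(s,\sigma).$$

The actions at the two ends of the window minimize the respective predictions. Thus

$$h\frac{d}{d\sigma}P(q(\sigma))=\sum_i\big[g_i(x_i(\sigma+h),q(\sigma))-g_i(x_i(\sigma),q(\sigma))\big]\le0$$

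almost everywhere. For large $\sigma$ we have $q(\sigma)=\bar x$. The last claim follows by taking a window on which $x$ is constant. □

### B. Motion of the Broadcast

In this subsection and the next, fix a slot game with forecast start and a path. The *forecast error* is

$$\delta=\operatorname{osc}(z^0-z^*).$$

Adding a common constant to the entries of $z^0$ changes no decision, so we assume that they sum to $N$. The vectors

$$d=z-z^*,\qquad v=n-z=\dot d$$

then have sum zero. Each $w_i$ is nonnegative with sum $\theta(\tau)=1-e^{-\tau}$. Therefore

$$c_i(x_i)+z_{x_i}\le c_i(r)+z_r+\theta\quad\text{for all } i,r, \tag{6}$$

both for $x(\tau)$ and for $x(\tau-)$. This is approximate complementary slackness in the sense of Bertsekas [15]. Summing it over players gives only an error of order $N\theta$. We will instead charge errors to changes in the loads.

Define $G(f)=\sum_{r<s}|f_r-f_s|$. For $f$ with sum zero, we have the elementary bounds

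$$M|f|_\infty\le G(f)\le M|f|_1,\qquad G(f)\le \tfrac14M^2\operatorname{osc}f. \tag{7}$$

Transfers from higher entries of $f$ to lower entries decrease $G$. The transfers below may go slightly uphill. We remove their effect using the proximal map of $G$, which is familiar from convex clustering [16].

*Lemma 4.1:* Let $f(\tau)\in\mathbb R^M$ have sum zero, let $\rho(\tau)\ge0$ be nondecreasing, and let both be locally Lipschitz on an interval. Suppose that $\dot f$ is almost everywhere a nonnegative combination of vectors $e_s-e_r$ with $f_s\le f_r+2\rho$. Define the *filtered vector*

$$y=\arg\min_{y'}\ \tfrac12|y'-f|_2^2+\rho\,G(y').$$

Then $y$ has sum zero, $|f-y|_\infty\le\rho M$, $|f-y|_1\le\rho M^2/2$, and

$$|y(\beta)-y(\alpha)|_1\le G(y(\alpha))-G(y(\beta))\qquad(\alpha<\beta). \tag{8}$$

If $\dot f=-f$, then $e^\tau G(y(\tau))$ is nonincreasing.

*Proof:* Optimality gives $f_r-y_r=\rho\sum_s\zeta_{rs}$, where $\zeta_{rs}=-\zeta_{sr}\in[-1,1]$ and $\zeta_{rs}=1$ if $y_r>y_s$. Hence $y$ has sum zero, and $(f-y)(S)\le\rho|S|(M-|S|)$ for every $S$. The two distance bounds follow. Monotonicity and boundedness of $\partial G$ show that $y$ is Lipschitz in $(f,\rho)$.

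If $y_r>y_s$, then $\zeta_{rk}\ge\zeta_{sk}$ for all $k\ne r,s$, and so

$$f_r-f_s>2\rho. \tag{9}$$

At almost every time, all derivatives exist and $\dot y_r=\dot y_s$ whenever $y_r=y_s$. Fix such a time. Let $B_1,\dots,B_\nu$ be the level sets of $y$ in decreasing order, and put $S_j=B_1\cup\dots\cup B_j$. By (9), no permitted transfer enters $S_j$, so $\dot f(S_j)\le0$. At nearby times,

$$y(S_j)=f(S_j)-\rho|S_j|(M-|S_j|).$$

Thus $\varphi_j:=-\dot y(S_j)\ge-\dot f(S_j)\ge0$. Put $\varphi_0=\varphi_\nu=0$. Summation by parts gives

$$-\frac{d}{d\tau}G(y)=\sum_{j<\nu}(|B_j|+|B_{j+1}|)\varphi_j\ \ge\ \sum_{j\le\nu}|\varphi_j-\varphi_{j-1}|=|\dot y|_1 .$$

This proves (8). Similarly, $G(y)=\sum_{j<\nu}(|B_j|+|B_{j+1}|)\,y(S_j)$. If $\dot f=-f$, then $\varphi_j\ge f(S_j)\ge y(S_j)$, which proves the last claim. □

We apply the lemma twice. In both cases we use the identity $-f=M^{-1}\sum_{f_r>f_s}(f_r-f_s)(e_s-e_r)$, which expresses $-f$ through permitted transfers.

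First,

$$\dot d=\sum_{i,r}p^*_{ir}(e_{x_i}-e_r)-d.$$

If $p^*_{ir}>0$, then (2) and (6) give $d_{x_i}\le d_r+\theta$. The lemma applies with $\rho=\theta/2$. The filtered vector $\tilde d$ starts at $d(0)$, so by (7) and (8),

$$|d-\tilde d|_1\le\tfrac14\theta M^2,\qquad \text{the total $\ell_1$-length of }\tilde d\text{ is at most }\tfrac14M^2\delta. \tag{10}$$

Secondly, $\dot v=-v$ between jumps. If a player switches from $r$ to $s$, subtracting the equality in Proposition 4.2(a) from the inequality there gives

$$v_s-v_r\le(x_{is}-x_{ir})+(w_{ir}-w_{is})\le2$$

on both sides of the jump. The same bound holds on the segment from $v(\tau-)$ to $v(\tau)$. The lemma therefore applies with $\rho=1$, both between jumps and along these segments.

From now on, $y$ is the filtered vector of $v$ and $\Gamma=G(y)$. The function $e^\tau\Gamma(\tau)$ is right-continuous and nonincreasing, and

$$|v-y|_\infty\le M,\quad |v-y|_1\le\tfrac12M^2,\quad |y(\beta)-y(\alpha)|_1\le\Gamma(\alpha)-\Gamma(\beta). \tag{11}$$

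*Proposition 4.3:* $\displaystyle\int_0^\infty\Gamma\,d\tau\le\Lambda:=M^4\big(\tfrac52\delta+15\big)$.

*Proof:* For $k\ge1$, put $\eta_k=2^{-k}$, and let $\ell_k$ be the length of $\tilde d$ on $[\eta_k,2\eta_k]$. On this interval $\theta\le2\eta_k$. Since $v=\dot d$, (10) and (11) give, for every subinterval $E$,

$$\Big|\int_E y\,d\tau\Big|_1\le\Delta_k:=\ell_k+\tfrac32\eta_kM^2 .$$

Suppose $\Gamma(2\eta_k)>0$, and set $\Gamma_j=\Gamma(2\eta_k)\big(1+\frac1{2M}\big)^j$ for $j\ge0$. The times in $[\eta_k,2\eta_k]$ with $\Gamma_j\le\Gamma<\Gamma_{j+1}$ form an interval $E_j$. On $E_j$ we have $|y|_1\ge\Gamma_j/M$ by (7). By (11), any two values of $y$ on $E_j$ differ by at most $\Gamma_j/(2M)$ in $\ell_1$. Therefore $|E_j|\,\Gamma_j/(2M)\le\Delta_k$. Summing the lengths $|E_j|$ gives

$$\eta_k\Gamma(2\eta_k)\le2M(2M+1)\Delta_k\le5M^2\Delta_k .$$

This also holds when $\Gamma(2\eta_k)=0$.

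For $k\ge2$, the integral of $\Gamma$ over $[2\eta_k,4\eta_k]$ is at most $2\eta_k\Gamma(2\eta_k)$. By exponential decay, its integral over $[1,\infty)$ is at most $\Gamma(1)=2\eta_1\Gamma(2\eta_1)$. Hence

$$\int_0^\infty\Gamma\,d\tau\le10M^2\sum_k\Delta_k\le10M^2\big(\tfrac14M^2\delta+\tfrac32M^2\big)=\Lambda.\qquad\square$$

### C. Welfare of the Selected Equilibrium

Put $C(x)=\sum_i c_i(x_i)$, so that $P=C+\frac12|n|_2^2-\frac N2$. Let $F(n)$ be the minimum of $C$ over pure profiles with load $n$. Write $\Delta n(\tau)=n(\tau)-n(\tau-)$.

*Lemma 4.2:* For every $T\ge0$,

$$C(x(T))\le F(n(0))-\sum_{0<\tau\le T}\langle z(\tau),\Delta n(\tau)\rangle .$$

*Proof:* Since $\theta(0)=0$, (6) gives $C(x(0))=F(n(0))$. Let $\omega_i=\langle w_i,x_i\rangle$. By Proposition 4.2(a), a switch from $r$ to $s$ changes $c_i$ by $z_r-z_s$ plus the jump of $\omega_i$.

Between jumps, $\dot\omega_i=1-\omega_i\ge1-\theta=\dot\theta$. Also $\omega_i(0)=0$ and $\omega_i(T)\le\theta(T)$. The jumps of $\omega_i$ up to time $T$ therefore have nonpositive sum. Summing over players proves the lemma. □

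The next lemma is a standard flow decomposition argument.

*Lemma 4.3:* If a profile $x$ with load $n$ satisfies (6), then the load $n'$ of any pure profile satisfies

$$-\langle z,n'-n\rangle\le F(n')-F(n)+\tfrac12M\theta\,|n'-n|_1 .$$

*Proof:* Let $x'$ attain $F(n')$. Draw an arc from slot $x_i'$ to slot $x_i$ whenever they differ. These arcs decompose into cycles and $|n'-n|_1/2$ simple paths. Starting from $x'$, move only the players on the paths to their slots in $x$. The new profile has load $n$. Each path has fewer than $M$ arcs, and by (6) each move increases $C+\langle z,\text{load}\rangle$ by at most $\theta$. □

We can now prove the main result.

*Theorem 4.1:* Consider a slot game under Assumptions 1 and 2, with marginal cost pricing and a forecast start of error $\delta$. Under long memory,

$$\mathrm{Loss}(x^\infty)\le60M^5(\delta+7).$$

*Proof:* By Proposition 4.1, it suffices to treat the endpoint of a path. Let $T$ be the first time at which $\Gamma\le M^3$. By Proposition 4.2(b), it suffices to bound the loss of $x(T)$.

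For $\tau<T$, (7) and (11) give

$$|v|_\infty\le\frac\Gamma M+M\le\frac{3\Gamma}{2M}. \tag{12}$$

On $[0,T]$, define the nonincreasing function $H(\tau)=\Gamma(\tau)+\int_\tau^T|v|_1$. By (12) and the exponential decay of $\Gamma$, we have $H\le3\Gamma$. The measure $\mu=-dH$ on $(0,T]$ thus satisfies

$$\int\theta\,d\mu=\int_0^T\big(H(\tau)-H(T)\big)e^{-\tau}d\tau\le3\Lambda. \tag{13}$$

Since $n=z+v$, (11) also gives

$$|n(\beta)-n(\alpha)|_1\le\mu((\alpha,\beta])+M^2,\qquad|\Delta n(\beta)|_1\le\mu(\{\beta\})+M^2. \tag{14}$$

Choose times $0=\tau_0<\dots<\tau_K=T$ as follows, with $K=0$ if $T=0$. Let $\tau_{j+1}$ be the first time in $(\tau_j,T]$ at which $|n-n(\tau_j)|_1>2M^2$, or $T$ if there is none. By (14), every interval $(\tau_j,\tau_{j+1}]$ except possibly the last has $\mu$-measure at least $M^2$. Since $\theta$ is increasing and at most one, (13) yields

$$M^2\sum_{j=0}^K\theta(\tau_j)\le3\Lambda+2M^2. \tag{15}$$

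Let $(\alpha,\beta]$ be one of these intervals, and put $n^-=n(\beta-)$. Integration by parts gives

$$\sum_{\alpha<\tau\le\beta}\langle z,\Delta n\rangle=\langle z(\alpha),n^--n(\alpha)\rangle+\int_\alpha^\beta\langle v,n^--n\rangle\,d\tau+\langle z(\beta),n(\beta)-n^-\rangle .$$

Here $|n^--n(\alpha)|_1\le2M^2$, and $|n^--n|_1\le4M^2$ inside the integral. Apply Lemma 4.3 to $x(\alpha)$ with target $n^-$, and to $x(\beta-)$ with target $n(\beta)$. Using (12) and (14), we obtain

$$\begin{aligned}-\sum_{\alpha<\tau\le\beta}\langle z,\Delta n\rangle\le{}&F(n(\beta))-F(n(\alpha))+6M\int_\alpha^\beta\Gamma\,d\tau\\&+\frac M2\Big[2M^2\theta(\alpha)+M^2\theta(\beta)+\theta(\beta)\mu(\{\beta\})\Big].\end{aligned}$$

By (13) and (15), the brackets sum to at most $12\Lambda+6M^2$. Lemma 4.2 and Proposition 4.3 now give

$$C(x(T))\le F(n(T))+12M\Lambda+3M^3. \tag{16}$$

Thus the drivers are assigned almost optimally given the loads. It remains to compare $n=n(T)$ with the load $n^\circ$ of a social optimum. Put $h=n^\circ-n$. Lemma 4.3 and $|v(T)|_\infty\le M^2+M$ give

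$$\begin{aligned}F(n)+\tfrac12|n|_2^2-F(n^\circ)-\tfrac12|n^\circ|_2^2&\le-\langle v(T),h\rangle+\tfrac M2|h|_1-\tfrac12|h|_2^2\\&\le\tfrac M2\big(M^2+\tfrac32M\big)^2\le2M^5 .\end{aligned}$$

Adding (16), we get $P(x(T))-\min P\le M^5(30\delta+183)$. The loss is twice this difference by (1). □

*Remark 4.1:* The loss bound is uniform in $N$, but the value of $\lambda$ needed for a given confidence may depend on the whole game. We prove no rate for that limit. The constants are not optimized, and the theorem is informative only when $N$ is large compared with $M^5(1+\delta)$.

### D. Dependence on the Forecast Error

*Proposition 4.4:* (a) In a slot game with $M=2$, every forecast start gives $\mathrm{Loss}(x^\infty)=0$ under long memory.

(b) For every integer $K\ge1$, there are a slot game with $M=3$, $N=3K$ and a forecast with $\delta=2K$ such that $\mathrm{Loss}(x^\infty)=3\delta/10$ under long memory.

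*Proof:* In both parts it suffices to consider paths.

(a) Put $b_i=c_i(1)-c_i(2)$ and $m_i=w_{i1}-w_{i2}$, so that $u_i(1)-u_i(2)=b_i-m_i+z_1-z_2$. Suppose $b_i<b_j$. If $m_i\ge m_j$ at the start of an interval of constant play, then it is impossible for $i$ to use slot 2 while $j$ uses slot 1. Hence $m_i\ge m_j$ persists through the interval. Since all $m_i$ start at zero, every profile on the path is sorted by $b_i$.

A sorted profile with $k$ players in slot 1 minimizes $P$ for its load. Call its value $P_k$. The difference $P_{k+1}-P_k=b_{(k+1)}+2k+1-N$ is increasing, where $b_{(k)}$ is the $k$th smallest $b_i$. Both neighboring values, when they exist, can be reached by unilateral moves. A sorted Nash equilibrium is therefore a global minimizer.

(b) Take three groups of $K$ players, indexed modulo 3. Group $r$ has $c_i(r)=1/10$, $c_i(r+1)=0$ and $c_i(r+2)=2N+1/2$. No difference of these costs is an integer, so Assumption 2 holds. We have $z^*=(K,K,K)$, and we choose $z^0=(0,K,2K)$. No player ever uses her expensive slot, since the entries of $z-w_i$ lie in $[0,N]$.

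Initially groups 1, 2, 3 use slots 1, 2, 1. Until a member of group 1 or 2 moves, $z=(K+f,K,K-f)$. Here $f(0)=-K$ and $\dot f=j-f$, where $j$ counts the members of group 3 in slot 1. Hence

$$f\le K(2\theta-1),\qquad 2f\le\tfrac1{10}+\theta .$$

The second bound follows from (6) when $j>0$, and is preserved by $\dot f=-f$ when $j=0$.

The predicted gain from moving for a member of group 1 or 2 is $\frac1{10}+f-\theta$. The first bound makes it negative for $\theta\le2/5$, and the second does so for $\theta>2/5$. By Proposition 4.2(a), these groups never move.

At the endpoint, $j\ge1$ would require $K+j-1\le\frac1{10}+K-j$, which is impossible. Thus each group $r$ ends in slot $r$, whereas the optimum puts it in slot $r+1$. The loss is $2\cdot3K/10=3\delta/10$. □

## V. APPLICATION TO ROAD PRICING

### A. Trip Timing with the Recorded Start

Consider two departure slots and an even number $N$ of drivers. Half prefer each slot, and using the other slot has fixed cost $k_i=3/2$. This is a trip timing game of [1]. It has no payoff ties, with or without the price.

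*Proposition 5.1:* Use the recorded start in this game, with $x^0$ uniformly random. Without the price, ASFP converges almost surely to the social optimum. With the price, for every $\kappa>0$,

$$\lim_{N\to\infty}\ \liminf_{\lambda\to0}\ \Pr\Big\{\Big|\frac{\mathrm{Loss}(x^\infty)}N-\frac34\Big|<\kappa\Big\}=1 .$$

*Proof:* The imbalance $I=n_1-n_2$ is even. Call a driver *misplaced* if she is not in her preferred slot.

In an unpriced equilibrium, a misplaced driver in slot 1 requires $I\le-1/2$, and one in slot 2 requires $I\ge1/2$. A strictly fuller slot always contains a misplaced driver. The only equilibrium therefore has $I=0$ and nobody misplaced, and it is optimal. ASFP converges to it by [1, Theorem 4.1], which gives almost sure convergence to a pure equilibrium for linear congestion, inertia as in Assumption 1, and no ties.

With the price, $b_i=c_i(1)-c_i(2)=\pm3/4$, and the equilibria are exactly the profiles with $I=0$. Fix $x^0$, and by symmetry suppose that its imbalance $I_0$ is nonnegative. We show that every endpoint differs from $x^0$ in at most $11I_0$ drivers. If $I_0=0$, the path is constantly $x^0$.

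If $I_0\ge2$, the path begins with everybody in slot 2. A driver in slot 1 has $g_i(1,x)-g_i(2,x)=b_i+I-1$. By Proposition 4.2(a), a jump from a profile with $I\le0$ therefore moves drivers only from slot 2 to slot 1, and leaves $I\le0$. Thus $I$ increases to zero.

Put $f=z_1-z_2$. A driver who has not yet moved has

$$u_i(1,\tau)-u_i(2,\tau)=b_i+f+1-e^{-\tau}\mp e^{-\tau},$$

with the minus sign if $x_i^0=1$. Let $\tau_1=\log(5/4)$. Up to this time $2e^{-\tau}>3/2$, so a driver with $x_i^0=2$ can move only after all drivers with $x_i^0=1$ have moved. This is impossible, because the latter are a strict majority and $I\le0$.

Slot 2 is occupied at $\tau_1$, so $f(\tau_1)\ge-2$. Since $\dot f=I-f$ and $I$ is nondecreasing, $f(\tau_1)\le I_0+I(\tau_1)/5$. Hence $-I(\tau_1)\le10I_0$, and at most $5I_0$ moves remain. At most $5I_0$ drivers with $x_i^0=2$ thus end in slot 1. By balance, at most $5I_0+I_0/2$ drivers with $x_i^0=1$ end in slot 2. This proves the claim.

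For uniformly random $x^0$, $I_0/N\to0$ and the misplaced fraction tends to $1/2$ in probability. A balanced profile loses $3/2$ per misplaced driver. Proposition 4.1 completes the proof. □

*Remark 5.1:* Redesigning the price function does not eliminate bad equilibria. Replace $3/2$ by $1/2$. The profile in which everybody is misplaced is then an equilibrium under every nondecreasing price function common to the two slots, and its loss is $N/2$.

### B. Trip Timing with the Forecast Start

The supervisor can use Theorem 4.1 without knowing $z^*$.

*Corollary 5.1:* In a priced slot game satisfying Assumptions 1 and 2, the following hold for the forecast start under long memory.

(a) If $z^0=0$ and $|k_i(r)-k_i(s)|\le D$ for all $i,r,s$, then $\mathrm{Loss}(x^\infty)\le30M^5(D+14)$.

(b) If $z^0$ is the load of any pure Nash equilibrium of the priced game, then $\mathrm{Loss}(x^\infty)\le60M^5(M+6)$ for all preferences.

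*Proof:* (a) Some player uses a slot of maximal relaxed load in $p^*$. Applying (2) to this player gives $\delta=\operatorname{osc}z^*\le D/2$.

(b) Let $x$ be the equilibrium, and put $d=n-z^*$. If $x_i=r$ and $p^*_{is}>0$, the Nash condition and (2) give $d_r\le d_s+1$.

Suppose two consecutive sorted entries of $d$ differ by more than one, and let $S$ be the set of slots above this gap. Every player with $x_i\in S$ has $p_i^*$ supported in $S$, so $d(S)\le0$. But $d(S)>0$, because $d$ has sum zero and its entries on $S$ exceed all the others. This contradiction gives $\delta\le M-1$.

Both claims now follow from Theorem 4.1. □

Part (b) gives a procedure that uses only observed counts. Run priced ASFP until it settles, and restart it from those counts with the personal records set to zero. Clearing the records is essential, since the recorded start would remain at the first equilibrium.

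### C. Route Choice under Dynamic Road Pricing

We return to arbitrary action sets and slopes. Free-flow travel times are included in $k_i$.

*Theorem 5.1:* Suppose that all $k_i\ge0$ and that Assumptions 1 and 2 hold. Use marginal cost pricing and a forecast start, and put $\varepsilon=\|z^0-z^*\|$. Under long memory,

$$\sqrt{\mathrm{SC}(x^\infty)}\le\sqrt{2\,\mathrm{SC}^*}+2\varepsilon .$$

The factor $2$ multiplying $\mathrm{SC}^*$ cannot be reduced.

*Proof:* Consider a path in the time variable $\sigma=e^\tau$. Put $Y=\sigma(z-z^*)$ and $W_i=\sigma w_i$, so that $dY/d\sigma=n-z^*$ and $dW_i/d\sigma=x_i$. By (2), the affine function

$$A(p)=\sum_i\big[c_i(p_i)-c_i(p_i^*)+\langle z^*,p_i-p_i^*\rangle\big]$$

is nonnegative on mixed profiles. Multiplying $u_i(x_i)\le u_i(p_i^*)$ by $\sigma$ and summing gives

$$\sigma A(x)+\langle Y,n-z^*\rangle\le\sum_i\langle W_i,x_i-p_i^*\rangle\le\sum_i\langle W_i,x_i\rangle .$$

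Let $q$ be the average profile over $\sigma\in[1,2]$, and let $m=\sum_i q_i$. Then $Y(2)=Y(1)+m-z^*$, $W_i(1)=0$ and $W_i(2)=q_i$. Integrating, and using $\sigma A\ge A$, yields

$$A(q)+\tfrac12\|m-z^*\|^2+\langle z^0-z^*,m-z^*\rangle\le\tfrac12\sum_i\|q_i\|^2 .$$

Direct expansion gives

$$P(q)=Q^*+A(q)+\tfrac12\|m-z^*\|^2-\tfrac12\sum_i\|q_i\|^2.$$

Also $\|z^*\|^2\le2Q^*$, and $\|m\|^2\le2P(q)$ by Jensen's inequality. It follows that

$$P(q)-Q^*\le\varepsilon\|m-z^*\|\le\sqrt2\,\varepsilon\big(\sqrt{P(q)}+\sqrt{Q^*}\big).$$

Hence $\sqrt{2P(q)}\le\sqrt{2Q^*}+2\varepsilon$. At a social optimum $x^\circ$, we have $\sum_i\|x_i^\circ\|^2\le\|n^\circ\|^2\le\mathrm{SC}^*$, so

$$Q^*\le Q(x^\circ)=\tfrac12\mathrm{SC}^*+\tfrac12\sum_i\|x_i^\circ\|^2\le\mathrm{SC}^*.$$

Propositions 4.1 and 4.2(b) give the bound.

For sharpness, take three players and six resources $r_i,r_i'$ of slope one, indexed modulo 3. Player $i$ can use $\{r_{i+1},r_{i+2}\}$ at fixed cost zero, or $\{r_i,r_i'\}$ at fixed cost $\kappa\in(0,1)$. Assumption 2 holds. Let every entry of $z^0$ be one.

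All players initially strictly prefer the first action, and the resulting profile is a strict equilibrium. By Proposition 4.2(a), every path stays there. Its cost is $12$, while $\mathrm{SC}^*\le6+3\kappa$. The total load is always six, so $6+\varepsilon^2/2\le Q^*\le6+3\kappa/2$. As $\kappa\to0$, the forecast error therefore tends to zero, and the cost ratio tends to two. □

## VI. CONCLUSIONS

For priced slot games without ties and under long memory, starting ASFP from a public forecast with empty personal records bounds the total welfare loss by the number of slots and the forecast error alone. The recorded start can instead lose a constant amount per driver. For general nonnegative affine costs, an exact forecast gives a factor of two without changing the marginal cost tolls. It remains open how the loss depends optimally on $M$, whether a memory polynomial in $N$ suffices, and whether a population-independent additive bound holds on every fixed network.
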